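# Approximating Goal POMDPs One Independent Hidden Component at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study goal POMDPs in which an agent with a fully observable position must finish many independent hidden components. Each component is an arbitrary goal POMDP with an observable goal, and its actions have preconditions on the position. The joint state space is exponential, and the components interact because they share the cost of movement. We approximate such problems with polynomially many calls to a solver that sees one component at a time.

Suppose that moves can be undone at comparable cost and that the preconditions of each component form a bounded number of nested families. Let $\pi$ be any policy that switches between these families a bounded number of times per component. Up to the solver's own approximation factor, our policy costs at most $1+\varepsilon$ times what $\pi$ spends on the components, plus a polylogarithmic multiple of what $\pi$ spends on movement, for any fixed $\varepsilon>0$. This gives a polynomial-time polylogarithmic approximation for a version of RockSample on arbitrary undirected graphs with polynomially bounded costs. Under a standard complexity assumption, none of the three restrictions can be dropped.

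## Introduction

Many planning problems under uncertainty combine a fully observable position with several unknown objects. A rover drives between rocks of unknown quality, or a mechanic removes and refits parts to reach subsystems of unknown health. Warnquist, Kvarnström, and Doherty (2013) exploit this structure by separating *support actions*, which change only the observable part of the state, from *relevant actions*. They fold the former into macro actions and pass the result to an existing solver. They give conditions under which solvability is preserved, but no bound on the cost. The solver also still faces the joint hidden state, which for $m$ rocks has $2^m$ values.

We ask whether the separation can be pushed so far that the solver never sees more than one object, while the cost stays provably close to optimal. Even for independent objects this is unclear, because trips are shared. If each of a hundred distant rocks is charged for the whole trip, none of them looks worth visiting. If none is charged, every rock does. An optimal policy also coordinates: what it learns about one object changes its route, and hence the best way to treat all the others.

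We show that this coordination is worth little. Run any policy once, keep only the set of positions it visited, and let each object be solved separately while paying for its own detours from that set. For policies that treat each object in few stages, the sum of these separate optima exceeds the policy's cost by at most a polylogarithmic factor (Theorem 1). No assumption is made on the hidden dynamics, the sensor noise or the horizon of an object.

A good set of positions can be computed with polynomially many calls to a single-object solver (Theorem 2). The approximation ratio is polylogarithmic when movement is reversible at comparable cost, each object has few nested families of preconditions, and few switches between them are needed. We apply the result to rock sampling and troubleshooting, where it gives guarantees against the unrestricted optimum. We then show that each of the three conditions is needed (Theorem 3).

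## Problem Formulation

A goal POMDP is an undiscounted POMDP with absorbing, cost-free goal states and positive costs elsewhere (Bonet and Geffner 2009). Policies may be randomized and may depend on the whole history.

**Definition 1 (Separable Goal POMDP).** A *separable goal POMDP* has the following parts.

- A set $X$ of $n\ge2$ fully observable *positions*, with initial position $x_0$.
- *Support actions*, which change only the position, possibly at random. Their costs and outcome probabilities depend only on the position.
- *Components* $1,\dots,m$, each a finite goal POMDP with its own states, actions and observations. Their initial states are independent and are not goal states. When a component enters a goal state, this is observed and the component is *finished*.
- A nonempty *precondition* $P_a\subseteq X$ for each action $a$ of a component. These are the *relevant actions*, and $\mathcal A$ is the set of all of them. Action $a$ can be executed at any position in $P_a$ while its component is unfinished. Its cost, effect and observation are governed by its component alone, and it changes nothing else.

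The goal is to finish every component. Costs are scaled so that every action costs at least 1.

An action whose behavior varies with the position is represented by several actions. We write $C_{rel}(\pi)$ and $C_{supp}(\pi)$ for the expected costs that a policy $\pi$ pays for relevant actions and support actions. The infimum of their sum is $V^*$, which we assume is finite. The input lists the components separately, so its size is the sum of their sizes plus that of the movement model.

**Movement.** Let $d(x,y)$ be the least expected cost of traveling from $x$ to $y$ and back. We assume that it is finite. It is a metric, and it can be computed by linear programming. For sets, $d(P,U)$ is the least distance between their members. Put $\Delta=\max_{x,y}d(x,y)\ge2$ and $J=\lceil\log_2\Delta\rceil$.

Let $\beta$ be the least number such that a support action of cost $c$ at any position $x$ leads to a position $x'$ with $\mathbb E\,d(x,x')\le\beta c$. This measures how reversible movement is. On an undirected graph, $\beta=2$. The *length* $L$ of a run is the sum of $d(x,x')$ over its support actions, so

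$$\mathbb E L\le\beta\,C_{supp}(\pi).\tag{1}$$

**Definition 2 (Site and Stage).** The actions of each component are partitioned into at most $w$ *sites*, such that the preconditions within a site are totally ordered by inclusion. In the sequence of actions executed on one component, a *stage* is a maximal block of actions from the same site. The number of stages of component $i$ in a run is $N_i$.

For example, actions that work within different ranges of one object form a single site. Movement and work on other components do not end a stage. Let $\ell$ be the smaller of $J+2$ and the largest number of distinct preconditions in a site.

Fix an integer $s\ge1$ and a number $\varepsilon\in(0,1/2]$. With $u_+=\max(u,0)$, define

$$B_s(\pi)=C_{rel}(\pi)+\Delta\sum_{i=1}^m\mathbb E(N_i-s)_+,\qquad \Lambda=\log_2\frac{n|\mathcal A|s\Delta}{\varepsilon}.$$

If $\pi$ uses at most $s$ stages per component, then $B_s(\pi)=C_{rel}(\pi)$. Note that $\ell=O(\Lambda)$. All constants hidden by $O(\cdot)$ are absolute.

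## Exploiting Independent Components

We first replace movement by prices and show how policies for priced components are combined along a fixed route. We then prove that a good route exists, and finally show how to find one.

**Definition 3 (Priced Component).** A *price function* $\rho$ assigns a nonnegative number to each precondition. The *priced component* $M_i[\rho]$ is component $i$ with its preconditions ignored and with two added charges:

- each of the first $s$ stages costs the largest $\rho(P_a)$ among its actions;
- each later stage costs $\Delta$.

Its optimal expected cost is $F_i(\rho)$. For a nonempty $U\subseteq X$, we define the price function $\rho_U(P)=4d(P,U)$.

The value $F_i(\rho)$ is nondecreasing in $\rho$. A priced component becomes an ordinary goal POMDP when we add a fully observable record of the stage number (up to $s+1$), the current site and the highest price in the current stage.

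A *radius function* $r$ assigns to each precondition a value in $\{0,1,2,4,\dots,2^J\}$, with $r(P)\ge r(P')$ whenever $P\subseteq P'$. The algorithm only uses prices of the form $2r$, for which the record has $O(sw\ell)$ values. For a tree $T$ whose vertices are positions, $d(T)$ is the sum of $d(e)$ over its edges.

**Lemma 1 (Patrol).** Let $T$ be a tree with vertex set $U\ni x_0$, and let $r$ be a radius function with $d(P,U)\le r(P)$ for all preconditions $P$. Policies $\pi_i$ for $M_i[2r]$ with expected costs at most $v_i$ can be combined into a policy for the whole problem with expected cost at most $s\ell\,d(T)+\sum_iv_i$.

*Proof.* Suppose that $\pi_i$ next requests action $a$. Let $P$ be the smallest precondition in the site of $a$ with radius $r(P_a)$. A *detour* for component $i$ starts at a vertex of $U$ nearest to $P$ and travels to a nearest position of $P$. There it runs $\pi_i$ for as long as $\pi_i$ requests actions of the same site with radius at most $r(P)$, and then it returns. These actions are executable, because their preconditions contain $P$. The expected travel cost is at most $r(P)$.

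Within one stage, successive detours have strictly increasing radii. A stage therefore needs at most $\ell$ detours. Their radii sum to at most twice the largest, which is the charge for that stage in $M_i[2r]$ if it is among the first $s$.

The combined policy goes around $T$ in depth-first order $s\ell$ times, at expected cost $d(T)$ each time. In each round it makes one detour for each unfinished component that is still within its first $s$ stages. All those stages are then complete. Each later stage is handled by a round trip from $x_0$ to the smallest precondition of its site, at expected cost at most $\Delta$. □

We next show that a good set $U$ exists. Fix any policy $\pi$ of finite expected cost, and consider the set of positions it visits. In the run that produced this set, no component needs a detour. However, the set was selected in response to that run's observations, and it may serve a fresh run much worse. We need to bound this selection bias. Costs can be unbounded and heavy-tailed, so we work with Bellman residuals and with differences of value functions.

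A *local history* $h$ of a component is its own sequence of actions and observations. Given the joint history, the hidden states of the components remain independent, and the belief about each is determined by its local history. This follows by induction, since each step updates at most one factor of a product belief.

The *base cost* of component $i$ is its cost in $M_i[0]$. A *fee* $g$ assigns a bounded nonnegative charge to the local histories with which each component can finish. Let $V_i^g(h)$ be the infimum, over policies for component $i$ alone, of the expected remaining base cost plus the fee. The *residual* of action $a$ at $h$ is

$$\delta_i^g(h,a)=\bar c_i(h,a)+\mathbb E[V_i^g(h')\mid h,a]-V_i^g(h)\ \ge\ 0,$$

where $\bar c_i$ is the expected base cost of the step and $h'$ is the next local history. Put $F^g=\sum_iV_i^g(\emptyset)$. Let $R^g$ be the sum of the residuals of all relevant actions in the run of $\pi$. The run is almost surely finite, since every action costs at least 1.

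From any joint history, $\pi$ induces a policy for component $i$ alone, by simulating the movement and the other components. So $V_i^0(h)$ is at most the expected remaining base cost of $i$ under $\pi$. In particular, all the quantities above are finite on histories that $\pi$ reaches.

Over the first $t$ steps, telescoping shows that $F^0$ plus the expected residuals equals the expected base cost so far plus the expected sum of the current values $V_i^0$. This is at most $B_s(\pi)$. Letting $t\to\infty$ gives

$$F^0+\mathbb E R^0\le B_s(\pi).\tag{2}$$

**Lemma 2 (Selection).** Let $K>0$, and let $(g_\sigma,g'_\sigma)$ be a countable family of pairs of fees with $0\le g_\sigma-g'_\sigma\le K$. Let $\omega_\sigma\in(0,1]$ be weights with $\sum_\sigma\omega_\sigma\le e^\eta$. Let the index $\sigma^*$ be any function of the entire run of $\pi$, such that $g_{\sigma^*}$ is zero on the $m$ final local histories of that run. Then for $\gamma\in(0,1]$,

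$$\mathbb E\big[F^{g_{\sigma^*}}+R^{g_{\sigma^*}}\big]\le(1+\gamma)\,\mathbb E\big[F^{g'_{\sigma^*}}+R^{g'_{\sigma^*}}\big]+\frac{2K}{\gamma}\Big(\eta+\mathbb E\ln\frac1{\omega_{\sigma^*}}\Big).$$

*Proof.* Put $\lambda=\gamma/(2K)$. First fix $\sigma$ and write $g,g'$ for its fees. The difference $D_i(h)=V_i^g(h)-V_i^{g'}(h)$ lies in $[0,K]$. Define

$$Z_t=\exp\Big(\lambda\big(R^g_t-(1+\gamma)R^{g'}_t\big)\Big)\prod_{i=1}^m\big(1-\lambda D_i(h_{i,t})\big),$$

where the subscript $t$ refers to the first $t$ steps of the run. We claim that $Z_t$ is a nonnegative supermartingale.

A support action leaves $Z_t$ unchanged. For an action $a$ on component $i$ at local history $h$, put $D=D_i(h)$ and $\bar D=\mathbb E[D_i(h')\mid h,a]$. Let $\delta$ and $\delta'$ be the residuals of this action under $g$ and $g'$. Then $D-\bar D=\delta'-\delta$.

On $[0,K]$, the function $\phi(u)=-\lambda^{-1}\ln(1-\lambda u)$ has slope between $1$ and $1+\gamma$. Since $\delta,\delta'\ge0$, the mean value theorem gives

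$$\phi(D)-\phi(\bar D)\le(1+\gamma)\delta'-\delta.$$

Equivalently,

$$e^{\lambda(\delta-(1+\gamma)\delta')}(1-\lambda\bar D)\le1-\lambda D.$$

By independence, $\bar D$ is also the expectation of $D_i(h')$ given the joint history and $a$. The other factors do not change, so the claim follows.

Let $E_\sigma$ be the event that $g$ vanishes on all final local histories. On this event every $D_i$ ends at zero. Also, $Z_0\le\exp(-\lambda(F^g-F^{g'}))$. Fatou's lemma therefore gives $\mathbb E[\mathbf 1_{E_\sigma}e^{\lambda Y_\sigma}]\le1$, where

$$Y_\sigma=F^g-F^{g'}+R^g-(1+\gamma)R^{g'}.$$

The selected index always satisfies its event, so

$$\mathbb E\big[\omega_{\sigma^*}e^{\lambda Y_{\sigma^*}}\big]\le\sum_\sigma\omega_\sigma\,\mathbb E\big[\mathbf 1_{E_\sigma}e^{\lambda Y_\sigma}\big]\le e^\eta.$$

Apply $u\le e^u-1$ to $u=\lambda Y_{\sigma^*}+\ln\omega_{\sigma^*}-\eta$. Rearranging, using $F^{g'}\ge0$, and taking expectations proves the lemma. □

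The error term does not grow with the number of components. A single application is still too weak, because it would multiply the diameter by the description length of the whole route. We instead reveal the route from coarse to fine. Coarse features change the prices a lot but are short to describe, and fine features change them little.

**Theorem 1 (Decoupling).** In a separable goal POMDP, let $\pi$ be any policy of finite expected cost. Let $U$ be the random set of positions that it visits, and let $L$ be the length of its run. Then

$$\mathbb E\sum_{i=1}^mF_i(\rho_U)\le(1+2\varepsilon)B_s(\pi)+O\!\left(\frac{s\Lambda^3}{\varepsilon}\right)\mathbb EL.$$

*Proof.* For $j=0,\dots,J$, scan the positions of the run in order, starting from $x_0$. Record a position whenever its distance from the last recorded one (initially $x_0$) is at least $2^j$. Let $k_j$ be the length of the recorded sequence, and let $U_j$ consist of $x_0$ and the recorded positions. Then $U_0=U$, and the triangle inequality gives

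$$k_j\le L/2^j,\qquad d(P,U)\le d(P,U_j)\le d(P,U)+2^j.\tag{3}$$

Define the prices

$$\rho_j(P)=4\big(d(P,U_j)+2-2^{j+1}\big)_+.$$

We have $\rho_0=\rho_U$. We also have $\rho_J=0$, because $2^{J+1}-2\ge\Delta$. By (3), the quantity $d(P,U_j)-d(P,U_{j+1})+2^{j+1}$ lies in $[0,3\cdot2^j]$. Hence

$$0\le\rho_j-\rho_{j+1}\le12\cdot2^j.$$

Let $g_j$ be the fee that totals the charges for the first $s$ stages at prices $\rho_j$. Then $F^{g_j}=\sum_iF_i(\rho_j)$ and $0\le g_j-g_{j+1}\le12s2^j$. Every relevant action $a$ in the run was executed at a position of $U$, so $\rho_j(P_a)\le\rho_0(P_a)=0$. Thus $g_j$ vanishes on the final local histories of the run.

For $j<J$, the pair $(g_j,g_{j+1})$ is determined by the two recorded sequences at scales $j$ and $j+1$. Use as indices all pairs of sequences that can arise in this way, with weights

$$\omega=\Big(\frac{\eta}{4n}\Big)^{k_j+k_{j+1}},\qquad\text{where }\ \eta=\frac{\varepsilon^2}{192\,sJ\Delta}.$$

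There are at most $n^k$ sequences of length $k$, so the weights sum to at most $(1-\eta/4)^{-2}\le e^\eta$. Put $G_j=\mathbb E[F^{g_j}+R^{g_j}]$ and $\gamma=\varepsilon/(2J)$. Lemma 2 and (3) give

$$G_j\le(1+\gamma)G_{j+1}+\frac{24s}{\gamma}\Big(2^j\eta+\frac32\ln\frac{4n}{\eta}\;\mathbb EL\Big).$$

By (2), $G_J\le B_s(\pi)$. Since $(1+\gamma)^J\le1+\varepsilon$ and $2^J\le2\Delta$, unrolling the recurrence gives

$$G_0\le(1+\varepsilon)\Big(B_s(\pi)+\frac\varepsilon2+\frac{72\,sJ^2}{\varepsilon}\ln\frac{4n}{\eta}\;\mathbb EL\Big).$$

Finally, $B_s(\pi)\ge1$, both $J$ and $\ln(4n/\eta)$ are $O(\Lambda)$, and $G_0\ge\mathbb E\sum_iF_i(\rho_U)$. □

It remains to find a good tree without knowing a good joint policy.

**Definition 4 (Solver).** For $\alpha\ge1$, an *$\alpha$-solver* takes a priced component $M_i[2r]$. It returns a policy and a rational number $v\le\alpha F_i(2r)$ such that the policy has expected cost at most $v$.

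We use one published rounding result. Let $y\ge0$ assign weights to the pairs of positions, and let $y(\partial W)$ be the total weight of the pairs with exactly one end in $W$.

**Group Steiner rounding** (Garg, Konjevod, and Ravi 2000, with the tree embedding of Fakcharoenphol, Rao, and Talwar 2004). Let $k$ nonempty subsets of $X$, called groups, be given. Suppose $y(\partial W)\ge1$ whenever $W$ contains a group and $x_0\notin W$. Then a randomized polynomial-time algorithm finds a tree $T\ni x_0$ that meets every group and satisfies $\mathbb E\,d(T)\le\kappa\sum_ed(e)y_e$, where $1\le\kappa=O(\log^2n\log(k+1))$.

**Theorem 2 (Approximation).** Given a separable goal POMDP, $s$, $\varepsilon$ and an $\alpha$-solver, a randomized algorithm computes a policy whose expected cost is at most

$$\alpha\left[(1+\varepsilon)B_s(\pi)+O\!\left(\frac{\beta ws\ell^2\Lambda^3}{\varepsilon}\right)C_{supp}(\pi)\right]$$

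for every policy $\pi$. The expectation includes the algorithm's random choices. The number of solver calls and the remaining running time are polynomial in the input size, $s$, $1/\varepsilon$, $\log\alpha$ and the length of the solver's answers.

*Proof.* Take $\kappa=O(\Lambda^3)$ for $|\mathcal A|$ groups. Put $\theta=\varepsilon/(w\ell)$ and $\mu=s\ell\kappa/\theta$. For weights $y\ge0$ and a vector $t\in\mathbb R_{\ge0}^m$, define

$$\Phi(y,t)=\mu\sum_ed(e)y_e+\frac1{1-\varepsilon}\sum_it_i.$$

A tree with vertex set $U\ni x_0$ defines a point in which $y$ indicates its edges and $t_i=\alpha F_i(\rho_U)$. Let $(y^*,t^*)$ be such a point with least value $\Phi^*$, and let $U^*$ be its vertex set. Note that $\Phi^*\ge1$. The positions visited in a run are spanned by a tree of length at most $L$. So Theorem 1 and (1) give, for every $\pi$ of finite cost,

$$\Phi^*\le\frac{\alpha(1+2\varepsilon)}{1-\varepsilon}B_s(\pi)+O\!\left(\frac{\alpha\beta ws\ell^2\Lambda^3}{\varepsilon}\right)C_{supp}(\pi).\tag{4}$$

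We describe a procedure that, given $(y,t)\ge0$, either builds a policy of expected cost at most $\Phi(y,t)$ or separates $(y,t)$ from $(y^*,t^*)$.

*Choosing radii.* Call $G\subseteq X$ *reached* if $y(\partial W)\ge\theta$ for every $W$ with $G\subseteq W\subseteq X\setminus\{x_0\}$. This can be tested by a minimum cut computation. Supersets of reached sets are reached, and so are all sets containing $x_0$. Let $r(P)$ be the least value in $\{0,1,2,4,\dots,2^J\}$ for which the ball $\{x:d(x,P)\le r(P)\}$ is reached. This is a radius function. Call the solver on each $M_i[2r]$, obtaining a policy and a number $v_i$.

*Building an inequality.* Fix $i$. For each site of $i$ and each positive radius occurring in it, take the largest precondition $P$ in that site with that radius. The ball around $P$ with the next smaller allowed radius is not reached. It is therefore contained in a set $W\not\ni x_0$ with $y(\partial W)<\theta$. Let $W_i$ be the union of these sets. There are at most $w\ell$ of them, so $y(\partial W_i)\le\varepsilon$. Consider the following inequality in variables $(y',t')$:

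$$t'_i\ge v_i\big(1-y'(\partial W_i)\big).\tag{5}$$

It holds at $(y^*,t^*)$. If $U^*$ meets $W_i$, then the tree has an edge leaving $W_i$, and the right side is at most zero. Otherwise $U^*$ avoids all the balls just considered, so $d(P',U^*)\ge r(P')/2$ for every precondition $P'$ of component $i$. (For radius 1, this uses that distinct positions are at distance at least 1.) Hence $2r\le\rho_{U^*}$ on those preconditions, and $v_i\le\alpha F_i(2r)\le t^*_i$. The inequality also holds at every point that dominates $(y^*,t^*)$ coordinatewise.

*Accepting.* If $(y,t)$ violates (5) for some $i$, return that inequality. Otherwise $v_i\le t_i/(1-\varepsilon)$ for all $i$, and we accept. Apply group Steiner rounding to $y/\theta$, with the balls $\{x:d(x,P)\le r(P)\}$ as groups. The resulting tree satisfies the hypothesis of Lemma 1. We obtain a policy of expected cost at most

$$\frac{s\ell\kappa}{\theta}\sum_ed(e)y_e+\sum_iv_i\le\Phi(y,t).$$

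*Searching.* For a target $\tau$, run the ellipsoid method (Grötschel, Lovász, and Schrijver 1988) on $\{(y,t)\ge0:\Phi(y,t)\le\tau\}$, with this procedure supplying the cuts. All coordinates in this set are at most $\tau$. If $\tau\ge(1+\varepsilon)\Phi^*$, the set contains the cube with lowest corner $(y^*,t^*)$ and side $\varepsilon/(\mu\Delta n^2+2m)$. No cut removes any point of that cube. By the volume bound, the procedure must then accept within polynomially many iterations.

Try $\tau=1,\ 1+\varepsilon,\ (1+\varepsilon)^2,\dots$, allowing that many iterations each time. The first acceptance has $\tau\le(1+\varepsilon)^2\Phi^*$. The number of targets is polynomial, because the tree consisting of $x_0$ shows that $\Phi^*\le2\alpha\sum_i(v_i+4s\Delta)$ for any solver answers $v_i$. Applying (4), with $\varepsilon$ replaced by a small constant multiple of itself, completes the proof. □

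With one site per component, every policy has one stage per component. Taking $s=1$ and $\varepsilon=1/2$ then gives a guarantee against the unrestricted optimum.

**Corollary 1 (Nested Preconditions).** If the preconditions within each component of a separable goal POMDP are nested, the algorithm finds a policy of expected cost $O(\alpha\beta\Lambda^5)V^*$. If all actions of each component share one precondition, the bound is $O(\alpha\beta\Lambda^3)V^*$.

The second case already contains the group Steiner tree problem, and its cubic exponent is that of the classical algorithm for this deterministic problem. For small components, no external solver is needed.

**Lemma 3 (Small Components).** Fix $k$. Suppose each component has at most $k$ states, action costs at most $C$, and an action that finishes it from every state. Then there is a 2-solver whose running time is polynomial in the input size, $s$, $C$ and $\Delta$.

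*Proof.* One step of $M_i[2r]$ costs at most $C'=C+4\Delta$, so its optimum $F$ satisfies $1\le F\le C'$. Put $H=\lceil8C'^2\rceil$. A policy of cost at most $F+1/4$ is unfinished after $H$ steps with probability at most $2C'/H$. Forcing it to finish in the next step adds at most $1/4$. So some plan with at most $H+1$ steps costs at most $F+1/2$.

Run value iteration over such plans, keeping a set of cost vectors in $\mathbb R^k$ for each step and each value of the observable record. A backup adds an immediate cost vector and one term for each of the $z$ possible observations. Add these terms one at a time. After each addition, round upward to a grid of mesh $1/(2(H+1)(z+1))$, and keep one partial plan per grid vector.

Each completed vector bounds the cost of its plan from above. Backups do not amplify earlier errors, so the total rounding error is at most $1/2$. All entries are at most $(H+1)C'+1$, so the sets have polynomial size for fixed $k$. The best vector at the initial belief gives $v\le F+1\le2F$. □

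## Results for Example Domains

We consider two families modeled on domains of Warnquist, Kvarnström, and Doherty (2013). In both, the guarantee is relative to $V^*$, with no restriction on the competing policy.

**GoalRockSample.** We use the following version of RockSample (Smith and Simmons 2004). A rover moves on a connected undirected graph with $n$ vertices and edge costs in $[1,C]$. Each of $m$ rocks is independently good or bad, with an arbitrary prior. Checking rock $i$ from position $x$ costs 1 and gives the correct answer with an arbitrary probability $p_{i,x}\in[1/2,1]$. Checks may be repeated, with independent errors.

A rock is finished by sampling it at its own position or by abandoning it from anywhere. Both actions have costs in $[1,C]$ that may depend on the rock and its quality. This differs from the benchmark, where all remaining rocks are abandoned together on leaving the map. Abandoning everything is a $C$-approximation, so the question is what can be guaranteed as $C$ grows.

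**Corollary 2.** This problem has a randomized $O(\log^5(nmC))$-approximation with running time polynomial in the input size and $C$.

*Proof.* For each accuracy $p$ that occurs for rock $i$, introduce a check with accuracy $p$ and precondition $\{x:p_{i,x}\ge p\}$. Replacing the original checks by these gives an equivalent problem, since a better sensor can imitate a worse one by randomly flipping its answer.

The checks and the abandon action form one site, and sampling forms another. Sampling finishes the rock, so every policy has at most two stages per rock. We have $w=s=\beta=2$, $\Delta\le2nC$ and $|\mathcal A|\le m(n+2)$. Apply Theorem 2 with $\varepsilon=1/2$ and the solver of Lemma 3 for $k=3$. □

**Troubleshooting.** Here a position is an assembly configuration, listed explicitly, and the components are independent subsystems. Each subsystem has at most $w$ actions with arbitrary preconditions. They are of two kinds:

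- A *test* leaves the state unchanged, has a cost independent of the state, and may be arbitrarily noisy.
- An *intervention* may have any cost, effect and observation when first executed. If repeated, it changes nothing and reveals nothing.

Faults within one subsystem may be correlated and may mask each other.

**Corollary 3.** With an $\alpha$-solver for single subsystems, the algorithm achieves ratio $O(\alpha\beta w^3\log^4(n|\mathcal A|\Delta))$ on these problems.

*Proof.* Make each action its own site, so that $\ell=1$. Take a policy $\pi$ of cost at most $2V^*$ that repeats no intervention. The interventions on a subsystem divide its history into at most $w+1$ periods, during each of which its state is constant.

Define $\pi'$ by simulating $\pi$ with tests performed in batches. When $\pi$ requests a test for which no unused outcome from the current period is stored, $\pi'$ executes a new batch of that test and stores the outcomes. The batch sizes within a period are $1,2,4,\dots$. Outcomes are passed to $\pi$ one at a time on request. The simulated run has the same distribution as before, the support cost is unchanged, and each test is executed at most twice as often.

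If $\pi$ executes $u_i$ actions on subsystem $i$, then $\pi'$ has

$$N_i\le w+w(w+1)(1+\log_2u_i).$$

Put $Q=w(w+1)\Delta$ and $s=w+w(w+1)(1+\lceil\log_2Q\rceil)$. Then

$$\Delta(N_i-s)_+\le Q\big(\log_2(u_i/Q)\big)_+\le u_i.$$

Hence $B_s(\pi')\le3C_{rel}(\pi)$. Apply Theorem 2 to $\pi'$ with $\varepsilon=1/2$ and this $s=O(w^2\log(w\Delta))$. □

## Limits of the Approach

The logarithmic loss and the dependence on $w$, $s$ and $\beta$ cannot be removed. We use two known results, both of which hold unless NP has randomized quasi-polynomial-time algorithms.

- Group Steiner tree with $m$ groups has no $\log^{2-\delta}m$-approximation for any fixed $\delta>0$ (Halperin and Krauthgamer 2003).
- Min-Rep has no polylogarithmic approximation (Kortsarz 2001). An instance is a bipartite graph whose edges are partitioned into $m$ classes. The task is to find a smallest *cover*, which is a vertex set containing both ends of some edge in every class.

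**Theorem 3 (Hardness).** Assume that NP has no randomized quasi-polynomial-time algorithms. Consider randomized polynomial-time algorithms that output policies executable in polynomial time per step. Even for deterministic, fully observable components, no such algorithm achieves any of the following ratios against the best policy with at most $s$ stages per component:

1. $\log^{2-\delta}m$ for fixed $\delta>0$, when $\beta=2$ and $w=s=1$;
2. polylogarithmic in the input size, when $\beta=s=2$ and $w$ is unrestricted;
3. polylogarithmic in the input size, when $\beta=2$, $w=O(\log n)$ and $s$ is polynomially large;
4. polynomial in the input size, when $w=s=1$ and $\beta$ is unrestricted.

*Proof.* In each reduction the costs are polynomially bounded. Relevant actions cost 1 and do nothing if executed out of the prescribed order. A run of a policy costs at most twice its expectation with probability at least $1/2$. It therefore suffices to extract a solution from a cheap run.

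For (1), take a group Steiner instance and guess a root $x_0$. By the usual rounding, assume that edge costs are polynomially bounded positive integers, and multiply them by $m$. Each group becomes a component finished by one action with that group as its precondition. A tree of cost $c>0$ gives a policy of cost at most $2c+m\le3c$. Conversely, the edges used by a finishing run contain a feasible tree.

For (2), let the positions form a star with center $x_0$. Its leaves are the $\nu$ vertices of a Min-Rep instance, and its edges cost $D=2m$. The component for a class is finished by choosing an edge $(u,v)$ of that class, executing an action with precondition $\{u\}$, and then executing one with precondition $\{v\}$. Given a cover of size $c$, visiting its left vertices and then its right vertices costs at most $3Dc$ and uses two stages per component. Conversely, the leaves visited by a finishing run of cost $c'$ form a cover of size at most $c'/D$.

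For (3), modify this construction. Put $k=\lceil\log_2\nu\rceil$, and give each leaf $v$ a distinct $k$-element set $I_v\subseteq\{1,\dots,2k\}$. The only preconditions are the sets $P_j=\{v:j\in I_v\}$, so $w\le2k$. Replace each action with precondition $\{v\}$ by a sequence that passes $\nu$ times through the preconditions $P_j$, $j\in I_v$. Set $D=2m\nu k$.

A cover of size $c$ again gives cost at most $3Dc$, now with at most $2\nu k$ stages per component. Only $v$ lies in all the sets $P_j$ with $j\in I_v$. A run that completes the sequence for $v$ without visiting $v$ must therefore move during every pass. It costs at least $\nu D$, and in that case we output all $\nu$ vertices. Otherwise the visited leaves form a cover. Either way, a run of cost $c'$ yields a cover of size at most $c'/D$.

For (4), take a CNF formula. Create a layer of two positions for each variable, one for each literal. Add arcs of cost 1 from $x_0$ to the first layer and from each layer to the next. Add arcs of cost $D$ from the last layer back to $x_0$. Each clause is a component finished by one action, whose precondition is the set of its literals. If the formula is satisfiable, the optimum is at most $n+m$. Any finishing run of cost less than $D$ gives a satisfying assignment. Choose $D$ to be a sufficiently large polynomial. □

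The movement graph in the last reduction is strongly connected. So the ability to undo every move is not enough for a polynomial cost guarantee. The cost of undoing it matters.

## Related Work

The division into support actions and relevant actions, the preconditions on the observable state, and the aim of reusing existing solvers come from Warnquist, Kvarnström, and Doherty (2013). Their method and the mixed observability representation of Ong et al. (2010) do not require independence, but both plan over the joint hidden state. General POMDPs are hard to approximate (Lusena, Goldsmith, and Mundhenk 2001). Recent algorithms for static or posterior-deterministic hidden states (Bordais and Raskin 2026; Fijalkow et al. 2026) approximate parity or reachability values to arbitrary precision. They take an explicit list of hidden states and do not give polynomial running times.

Decomposition by prices is well established for weakly coupled problems, including collections of POMDPs (Yost and Washburn 2000; Adelman and Mersereau 2008). There, resource use adds up over the components. Movement does not, since one trip can serve any number of them.

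Among routing results, the closest is that of Li and Liu (2022). They give a constant-factor approximation for bringing a prescribed number of Markov chains to their targets under metric switching costs. Each chain is fully observable, has no internal choices, and sits at one point. Guha and Munagala (2009) treat bandits with metric switching costs and martingale rewards. Gupta, Nagarajan, and Ravi (2017) obtain a polylogarithmic ratio for adaptive routing with correlated scenarios, which must be listed explicitly and are observed without noise. Chawla et al. (2024) study the loss from committing to local policies in selection problems without movement. To our knowledge, no earlier approximation guarantee covers arbitrary POMDP components coupled by movement.

Theorem 1 is closest in spirit to universal stochastic set cover. Grandoni et al. (2013) exploit the small number of cheap solutions to compete with the optimum on independent random demands. Gupta, Kehne, and Levin (2024) extend this to non-identical distributions by buying a solution for a simulated instance, as in boosted sampling (Gupta et al. 2004). In those problems the demands are drawn independently of the solution. Ours are produced by irreversible decisions that can depend on the route and on every other component. Lemma 2 is what handles this dependence.

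The passage through scales is Dudley's (1967) chaining, which Asadi, Abbe, and Verdú (2018) combine with information bounds on selection bias. Alternating between rounding and adding a violated inequality follows Carr et al. (2000).

## Discussion

The main restriction is independence. Variables that are correlated, or that influence the same sensor reading, must be placed in one component. A tightly coupled system, such as a single braking unit with shared symptoms, therefore gains nothing. The theorems also leave the difficulty of one large component to the solver. We obtain a bound on the total running time only when an efficient solver is available, as in Lemma 3.

The guarantees are asymptotic, and we have not implemented the algorithm. The exponents are not tight. For one precondition per component on an undirected graph with polynomially bounded costs, the exponent of the logarithm lies between 2 and 3. For nested preconditions it lies between 2 and 5. We do not know whether the dependence on $\log\Delta$ is necessary.

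## Conclusion

When independent hidden components interact only through reversible movement, and each has few sites and needs few stages, they can be planned for separately at a polylogarithmic loss. The route can be fixed before any observation is made, apart from detours that each component chooses and pays for. Finding the route takes polynomially many calls to a solver for single components. Under a standard complexity assumption, the guarantee fails if any of the conditions on reversibility, sites or stages is dropped.
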